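# Conformal inference for forecast horizons longer than the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-step conformal prediction typically assume a bound on serial dependence, or become vacuous as the horizon $h$ approaches the sample size $n$. We show that linear time series need neither restriction. We construct a bounded interval with finite-sample coverage at every horizon, for every series whose increments form a mean-zero linear process driven by independent shocks with a known kurtosis bound. The filter is arbitrary, and the required sample size depends only on the coverage level and that bound.

Suppose the series is also stationary and invertible, with memory parameter $d\in[0,1/2)$, a regular spectrum and a positive innovation density. Then the endpoints converge to the true conditional quantiles, uniformly over horizons $h=o(n^{3/2-d})$. If the innovations have finite Fisher information, no valid method can extend this range, and our expected length, of order $1+h/n^{3/2-d}$, is optimal. Without linearity, or without the kurtosis bound, valid intervals cannot stay bounded once $h/n\to\infty$.

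**Keywords:** Conformal prediction; Forecast horizon; Linear process; Periodogram; Uniform validity.

## 1 Introduction

We consider a forecaster who has observed $y_1,\dots,y_n$ from an unknown data generating process (DGP). The task is to report an interval $\hat{\mathscr C}_{n+h|n}$ that is *valid*, meaning that it contains $y_{n+h}$ with probability at least $1-\alpha$. The ideal answer is the *oracle interval*, whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $y_{n+h}$ given the DGP and the infinite past. We ask how far ahead a valid interval can match the oracle when nothing is assumed about the strength of serial dependence.

Wang & Hyndman (2024) proposed exploiting the moving average structure of multi-step errors, and raised large horizons and interval efficiency as further issues. Their coverage guarantee does not use that structure, and it contains a term $h/n$. For $h\ge n$, no $h$-step error has even been observed. We show that moving average structure moves the limit far beyond $n$.

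- **Validity (Theorem 3.5).** One data-driven interval is valid at all horizons for all series with mean-zero linear increments and shocks of kurtosis at most $\kappa$, once $n\ge n_0(\alpha,\kappa)$. Long memory, a unit root and nearly periodic behaviour are all allowed.
- **Efficiency (Theorem 4.1).** For regular stationary processes of memory $d$, defined in Section 4, the same interval matches the oracle at all horizons from $1$ to $o(n^{3/2-d})$. For ARMA processes this is $o(n^{3/2})$.
- **Optimality (Theorem 4.2).** At each such process with finite Fisher information, no valid method matches the oracle further ahead, or has expected length of smaller order at any horizon.

Empirical quantiles fail when the sample is unrepresentative of the future. For a linear process with bounded kurtosis, this can happen only when substantial variance lies in a frequency band of width about $1/n$. The corresponding Fourier coefficient is then a sum of many small independent terms, and is unlikely to be near zero. The failure therefore shows in the periodogram, and the interval can be widened in response.

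The exception is the band around frequency zero, which is confounded with the level of the series. It is visible through its slope, which can be resolved only to order $n^{d-3/2}$. This sets the critical horizon.

## 2 Related work

### 2.1 Conformal prediction for time series

**Split conformal prediction** (Vovk, Gammerman & Shafer 2005) uses empirical quantiles of past scores. Barber & Pananjady (2026) give a sharp bound on its coverage loss under $\beta$-mixing, which is of order $h/n$ for MA($h-1$) errors. He & Yang (2026) allow growing horizons, under mixing and with score windows shorter than the sample. Zhai, Cheng & Wu (2026) bound both coverage and length errors, allowing long memory and any fixed horizon. Their bounds depend on an assumed decay rate for a functional dependence measure.

**Feedback methods** (Gibbs & Candès 2021; Angelopoulos, Candès & Tibshirani 2023) need no dependence assumption, and control coverage averaged over time. The bounds for their multi-step versions contain a delay term $h/n$ (Wang & Hyndman 2024; El Halabi & Brandt 2026).

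### 2.2 Long-horizon prediction

Zhou, Xu & Wu (2010) give asymptotic intervals for long future sums under dependence conditions. Müller & Watson (2016) treat horizons proportional to $n$, with coverage over a parametric family of low-frequency spectra. Restrictions of this kind are customary because estimating the spectrum at zero is otherwise ill-posed (Pötscher 2002).

Three classical ideas lie behind our argument. A stationary Gaussian process is ergodic exactly when its spectrum has no atoms (Maruyama 1949), and Proposition 3.3 is a quantitative non-Gaussian relative of this fact. A single Gaussian observation bounds its own scale with high probability (Abbott & Rosenblatt 1963). Finally, $n^{d-3/2}$ is the usual rate for estimating a linear trend (Yajima 1988).

### 2.3 Standard tools

Let $\epsilon_j$ be countably many independent variables with mean zero, variance one and fourth moment at most $\kappa$, where $\kappa\ge3$. We use the following facts, whose countable versions follow from the finite ones by truncation.

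**(T1) Berry–Esseen.** If $X=\sum c_j\epsilon_j$ with $\sum c_j^2=1$, the distribution function of $X$ is uniformly within $C\kappa^{3/4}\max_j|c_j|$ of the standard normal one. Direct expansion also gives $\mathbb EX^4\le\kappa$.

**(T2) Efron–Stein** (Boucheron, Lugosi & Massart 2013, Theorem 3.1). If $F$ and $F^{(j)}$ are square-integrable functions of these variables, and $F^{(j)}$ does not depend on $\epsilon_j$, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$.

**(T3) Shifts** (see Hájek & Šidák 1967, Chapter VI, for contiguity). Suppose the $\epsilon_j$ share a density with finite Fisher information. The Hellinger distance, and hence the total variation distance, between the laws of $(\epsilon_j+c_j)_j$ and $(\epsilon_j)_j$ is at most a constant times $(\sum c_j^2)^{1/2}$. Along any sequence of shifts with $\sum c_j^2$ bounded and $\max|c_j|\to0$, the former law is contiguous to the latter.

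## 3 Conformal prediction without a dependence bound

### 3.1 Setup

**The model.** Fix $\alpha\in(0,1)$ and $\kappa\ge3$. Let $\mathscr L_\kappa$ be the class of processes $\{y_t\}_{t\in\mathbb Z}$ satisfying

$$y_t-y_{t-1}=\sum_{\ell=1}^q\sum_{j\in\mathbb Z}\psi_{\ell j}\,\epsilon_{\ell,t-j},\qquad \sum_{\ell,j}\psi_{\ell j}^2<\infty. \tag{1}$$

The shocks $\epsilon_{\ell,t}$ are independent, and identically distributed in $t$ for each $\ell$. They have mean zero, variance one and fourth moment at most $\kappa$. Their laws are otherwise arbitrary, as are $q$, the coefficients and the level $y_0$. The class contains all stationary linear processes driven by such shocks, with any mean. It also contains driftless ARIMA processes with one unit root, and sums of independent members.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|v|_r$ for the $\ell^r$ norm of a sequence. In Section 3 and the Appendix, $C$ denotes constants depending only on $\kappa$, and $n\ge4$.

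**Spectral statistics.** For $1\le k<n$, define

$$J_k=\frac1n\sum_{t=1}^ny_te^{-2\pi\mathrm ikt/n},\qquad \hat\sigma^2=\sum_{k=1}^{n-1}|J_k|^2,\qquad \hat\Delta=\max_k|J_k|+\frac hn\Big(|J_1|+\frac{\hat\sigma}n\Big).$$

By Parseval's identity, $\hat\sigma^2$ is the sample variance. The population counterparts are

$$\sigma^2=\sum_k\|J_k\|^2,\qquad M=\max_k\|J_k\|,\qquad \Delta=M+\frac hn\Big(\|J_1\|+\frac\sigma n\Big).$$

Note that $M\ge\sigma/\sqrt n$. If $\sigma=0$, the series is constant and coverage is trivial, so we assume $\sigma>0$.

### 3.2 Properties of linear processes

All bounds in this section hold uniformly over $\mathscr L_\kappa$. A *contrast* is a finitely supported sequence whose entries sum to zero. The first result is proved in Appendix A.

**Proposition 3.1** (Second moments).

*(a) If $v$ is a contrast supported on at most $2n$ consecutive times, then*
$$\Big\|\sum_tv_ty_t\Big\|\le C\min\big\{\sigma|v|_1,\ M\sqrt n\,|v|_2\big\}.$$

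*(b) The moving average $\mu_t=n^{-1}\sum_{j=1}^ny_{t-j}$ satisfies $\|\mu_t-\mu_{n+h}\|\le C\Delta$ for $t\in[n]$.*

We next show that a single path rarely understates $\sigma$ or $\Delta$ by much, even when neither can be estimated consistently.

**Proposition 3.2** (Dependence is detectable). *Let $\delta\in(0,1)$ with $\delta^4\ge2/n$. With probability at least $1-C\delta$,*
$$\delta\sigma/2\le\hat\sigma\le\sigma/\delta\qquad\text{and}\qquad\hat\Delta\ge\delta^3\Delta/4. \tag{2}$$

*Proof.* Fix $k$ and write $J_k=\sum_{\ell,j}c_{\ell j}\epsilon_{\ell,j}$. Let $J_k'$ be the same statistic computed from $y_2,\dots,y_{n+1}$. Its coefficients are $c_{\ell,j-1}$, and
$$|e^{-2\pi\mathrm ik/n}J_k'-J_k|=|y_{n+1}-y_1|/n.$$
Proposition 3.1(a) therefore gives $\sum_{\ell,j}(|c_{\ell j}|-|c_{\ell,j-1}|)^2\le C\sigma^2/n^2$. By telescoping and the Cauchy–Schwarz inequality,
$$\max_{\ell,j}|c_{\ell j}|^2\le\sum_{\ell,j}\big||c_{\ell j}|^2-|c_{\ell,j-1}|^2\big|\le C\|J_k\|\,\sigma/n.$$

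Call $k$ *large* if $\|J_k\|\ge\sigma/(n\delta^2)$. For such $k$ we have $\max|c_{\ell j}|\le C\delta\|J_k\|$. Either the real or the imaginary part of $J_k$ has norm at least $\|J_k\|/\sqrt2$. Applying (T1) to that part yields
$$\mathbb P\{|J_k|\le\delta\|J_k\|\}\le C\delta\qquad\text{for large }k. \tag{3}$$

The indices that are not large contribute at most $\sigma^2/(n\delta^4)\le\sigma^2/2$ to $\sum\|J_k\|^2$. By Equation 3 and Markov's inequality, the large indices with $|J_k|\le\delta\|J_k\|$ contribute at most $\sigma^2/4$, except with probability $C\delta$. The remaining indices then give $\hat\sigma^2\ge\delta^2\sigma^2/4$. Markov's inequality also gives $\mathbb P\{\hat\sigma>\sigma/\delta\}\le\delta^2$.

An index attaining $M$ is large, because $M\ge\sigma/\sqrt n$. Hence $\max|J_k|\ge\delta M$ except with probability $C\delta$. If the index $1$ is large, then likewise $|J_1|\ge\delta\|J_1\|$. Otherwise $\|J_1\|+\sigma/n\le2\sigma/(n\delta^2)$. In both cases, $\hat\sigma\ge\delta\sigma/2$ gives
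$$|J_1|+\hat\sigma/n\ge\tfrac14\delta^3(\|J_1\|+\sigma/n).$$
This proves the bound on $\hat\Delta$. □

Fix $I\subseteq[n]$ with $N=|I|\ge n/2$. We say that a stationary process $s_t=\sum_{\ell,j}a_{\ell j}\epsilon_{\ell,t-j}$ has *size* $(S,A)$ if
$$\|s_t\|\le S\qquad\text{and}\qquad\Big\|\sum_{t\in I}v_ts_t\Big\|\le A\sqrt n\,|v|_2\quad\text{for all real }v.$$
These conditions involve only second moments, but they also control nonlinear averages.

**Proposition 3.3** (Time averages). *If $s_t$ has size $(S,A)$ and $\phi$ has a bounded continuous second derivative, then*
$$\operatorname{Var}\Big(\frac1N\sum_{t\in I}\phi(s_t)\Big)\le C\Big(A^2\|\phi'(s_0)\|^2+\frac{S^4}n\sup|\phi''|^2\Big).$$

*Proof.* Index the shocks by a single symbol $\iota$, and write $s_t=\sum_\iota a_{t\iota}\epsilon_\iota$. Put $\lambda_\iota=N^{-1}\sum_{t\in I}a_{t\iota}^2$. Then $\sum\lambda_\iota\le S^2$. Also $\lambda_\iota\le S^2/N$, since a given shock receives each filter coefficient at most once as $t$ varies. Thus $\sum\lambda_\iota^2\le S^4/N$.

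Let $F$ be the average in the statement, let $G_\iota=N^{-1}\sum_{t\in I}\phi'(s_t)a_{t\iota}$, and let $b=\sup|\phi''|$. A superscript $(\iota)$ means that $\epsilon_\iota$ is set to zero. Taylor's theorem gives
$$|F-F^{(\iota)}-\epsilon_\iota G_\iota^{(\iota)}|\le\tfrac12b\lambda_\iota\epsilon_\iota^2,\qquad|G_\iota-G_\iota^{(\iota)}|\le b\lambda_\iota|\epsilon_\iota|.$$
Since $\epsilon_\iota$ is independent of $G_\iota^{(\iota)}$, we obtain $\|F-F^{(\iota)}\|\le\|G_\iota\|+Cb\lambda_\iota$.

The condition on $A$ says that $\sum_\iota(\sum_tv_ta_{t\iota})^2\le nA^2|v|_2^2$ for every vector $v$. Applying it pointwise with $v_t=\phi'(s_t)/N$ gives $\sum_\iota\|G_\iota\|^2\le2A^2\|\phi'(s_0)\|^2$. The result now follows from (T2). □

For scores $\{z_t\}_{t\in I}$, let $Q_\tau$ denote the $\lceil\tau N\rceil$th smallest.

**Proposition 3.4** (Calibration). *Suppose $z_t=s_t+r_t$ for $t\in I\cup\{n+h\}$, where $s_t$ has size $(S,A)$ and $\mathbb E|r_t-r_{n+h}|\le R$ for $t\in I$. Let $\delta\in(0,1)$ and $\beta\in(0,1/2)$, and let $w>0$ satisfy $w\ge\delta^{-2}(A+Sn^{-1/4}+R)$. Then*
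$$\mathbb P\{z_{n+h}\notin[Q_\beta-2w,\ Q_{1-\beta}+2w]\}\le2\beta+C\delta.$$

*Proof.* We treat the upper tail, the lower one being symmetric, and may assume $\beta+3\delta<1$. Choose $x$ with
$$\mathbb P\{s_0>x\}\le\beta+3\delta\le\mathbb P\{s_0\ge x\}.$$
Take a smooth $\phi$ with $\mathbb 1_{[x,\infty)}\le\phi\le\mathbb 1_{[x-w,\infty)}$, $|\phi'|\le C/w$ and $|\phi''|\le C/w^2$. The variance in Proposition 3.3 is then at most $C\delta^4$.

By Chebyshev's inequality, at least a fraction $\beta+2\delta$ of the times $t\in I$ have $s_t\ge x-w$, except with probability $C\delta^2$. By Markov's inequality, at most a fraction $\delta$ have $|r_t-r_{n+h}|>w$, except with probability $R/(w\delta)\le\delta$.

Outside these exceptions, more than a fraction $\beta$ of the scores are at least $x-2w+r_{n+h}$, and hence so is $Q_{1-\beta}$. Then $z_{n+h}>Q_{1-\beta}+2w$ forces $s_{n+h}>x$. By stationarity, this has probability at most $\beta+3\delta$. □

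### 3.3 The SACP method

We now define **spectrally adjusted conformal prediction** (SACP). It has two parameters, an integer $0\le p\le n/4$ and a constant $K>0$. For each horizon $h$, it proceeds as follows.

1. **Scores at long horizons.** If $h>p$, let $\hat y_{n+h|n}$ be the sample mean $\bar y$. Set $z_t=y_t-\bar y$, $I=[n]$ and $L=1$.

2. **Scores at short horizons.** If $h\le p$, set $I=\{2p,\dots,n\}$, $L=p^2$ and $\boldsymbol x_t=(y_t-y_{t-h-j})_{0\le j<p}$. Let $\hat\theta$ be a measurable minimizer of $\sum_{t\in I}(\theta'\boldsymbol x_t)^2$ over
$$\Theta=\Big\{\theta\in\mathbb R^p:\ \sum_j\theta_j=1,\ |\theta|_1\le p\Big\}.$$
Set $\hat y_{n+h|n}=\sum_j\hat\theta_jy_{n-j}$ and $z_t=\hat\theta'\boldsymbol x_t$.

3. **Spectral adjustment.** Let $\hat u=\hat\Delta/\hat\sigma$, with $\hat u=0$ if $\hat\sigma=0$. Set
$$\hat\beta=\max\{\alpha/4,\ \alpha/2-K\hat u^{1/12}\},\qquad W=KL(\hat\sigma\hat u^{1/12}+\hat\Delta).$$

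4. **Prediction interval.** Report
$$\hat{\mathscr C}_{n+h|n}=\hat y_{n+h|n}+[Q_{\hat\beta}-W,\ Q_{1-\hat\beta}+W]. \tag{4}$$

In both cases, $z_{n+h}=y_{n+h}-\hat y_{n+h|n}$. The interval is always bounded, and no data are held out.

### 3.4 Coverage guarantee

**Theorem 3.5** (Validity at every horizon). *There are constants $K_0$ and $n_0$, depending only on $\alpha$ and $\kappa$, with the following property. For all $K\ge K_0$, $n\ge n_0$, $0\le p\le n/4$ and $h\ge1$, and every process in $\mathscr L_\kappa$,*
$$\mathbb P\{y_{n+h}\in\hat{\mathscr C}_{n+h|n}\}\ge1-\alpha.$$

*Proof.* We decompose the scores as in Proposition 3.4, and then compare SACP with an interval whose adjustments are deterministic.

*Long horizons.* For $h>p$, take $s_t=y_t-\mu_t$ and $r_t=\mu_t-\bar y$. The sum $\sum_{t\in[n]}v_ts_t$ is a contrast of $y$ on $2n$ consecutive times, with $\ell^2$ norm at most $2|v|_2$. By Proposition 3.1, we may take $S=C\sigma$, $A=CM$ and $R=C\Delta$.

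*Short horizons.* For $h\le p$ and fixed $\theta\in\mathbb R^p$, Proposition 3.1(a) and Young's convolution inequality show that $\theta'\boldsymbol x_t$ has size $(C|\theta|_1\sigma,\ C|\theta|_1M)$. Let $\Gamma=\mathbb E\boldsymbol x_t\boldsymbol x_t'$ and $\hat\Gamma=N^{-1}\sum_{t\in I}\boldsymbol x_t\boldsymbol x_t'$.

Apply Proposition 3.3 with $\phi(x)=x^2$ to the sums and differences of two coordinates of $\boldsymbol x_t$. Polarization and $\sigma^2/n\le M^2$ give $\|\hat\Gamma_{ij}-\Gamma_{ij}\|\le CM\sigma$. Hence
$$\mathbb E\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le CpM\sigma.$$

Let $\theta_*$ minimize $\theta'\Gamma\theta$ over $\Theta$. Since $\Theta$ is convex,
$$\xi^2:=(\hat\theta-\theta_*)'\Gamma(\hat\theta-\theta_*)\le\hat\theta'\Gamma\hat\theta-\theta_*'\Gamma\theta_*\le2p^2\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|.$$
Take $s_t=\theta_*'\boldsymbol x_t$ and $r_t=(\hat\theta-\theta_*)'\boldsymbol x_t$. Almost surely $\boldsymbol x_t$ lies in the range of $\Gamma$, so $|r_t|\le\xi(\boldsymbol x_t'\Gamma^+\boldsymbol x_t)^{1/2}$, where $\Gamma^+$ is the pseudoinverse. As $\mathbb E\boldsymbol x_t'\Gamma^+\boldsymbol x_t\le p$, the Cauchy–Schwarz inequality gives
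$$\mathbb E|r_t|\le Cp^2\sqrt{M\sigma}\qquad\text{for every }t. \tag{5}$$
We may thus take $S=Cp\sigma$, $A=CpM$ and $R=Cp^2\sqrt{M\sigma}$.

*A reference interval.* Let $u=\Delta/\sigma\ge n^{-1/2}$. Since $\sigma n^{-1/4}\le\sqrt{M\sigma}$ and $M\le\Delta$, both cases give
$$A+Sn^{-1/4}+R\le C_1L\sigma(u+\sqrt u).$$
Take $C_1\ge1$ at least as large as the constants in Propositions 3.2 and 3.4. Define the deterministic quantities
$$\delta_0=\frac\alpha{4C_1},\quad\delta=\min\{\delta_0,u^{1/8}\},\quad\beta=\frac\alpha2-C_1\delta,\quad w=\frac{C_1L\sigma(u+\sqrt u)}{\delta^2}.$$
Set $n_0=\lceil2\delta_0^{-4}\rceil$ and $K_0=16C_1\delta_0^{-9}$. Then $\beta\ge\alpha/4$ and $\delta^4\ge\min\{\delta_0^4,n^{-1/4}\}\ge2/n$.

By the two propositions, with probability at least $1-2\beta-2C_1\delta=1-\alpha$, both Equation 2 and
$$z_{n+h}\in[Q_\beta-2w,\ Q_{1-\beta}+2w]$$
hold. It remains to show that Equation 2 implies $\hat\beta\le\beta$ and $W\ge2w$.

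*Comparison.* Equation 2 gives $\hat u\ge\delta^4u/4\ge\delta^{12}/4$. Thus $\hat u^{1/12}\ge\delta/2$, and $\hat\beta\le\beta$ follows. For the margin there are two cases.

- If $u\le\delta_0^8$, then $u=\delta^8$ and $2w\le4C_1L\sigma\delta^2$, whereas $W\ge KL\hat\sigma\hat u^{1/12}\ge KL\sigma\delta^2/4$.
- If $u>\delta_0^8$, then $\delta=\delta_0$ and $2w\le4C_1L\delta_0^{-6}\Delta$, whereas $W\ge KL\hat\Delta\ge KL\delta_0^3\Delta/4$.

In both cases $K\ge K_0$ gives $W\ge2w$. □

## 4 The critical horizon

We call a process *regular of memory* $d\in[0,1/2)$ if
$$y_t=m+\sum_{j\ge0}a_j\epsilon_{t-j},\qquad\sum a_j^2<\infty,$$
and the following conditions hold.

- The $\epsilon_t$ are i.i.d. with mean zero, variance one, fourth moment at most $\kappa$ and an everywhere positive density.
- The process is invertible: $\epsilon_t$ lies in the closed linear span of $\{y_s-m\}_{s\le t}$. In particular, $a_0\ne0$.
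- The spectral density $f$ lies between two positive multiples of $|\omega|^{-2d}$ on $[-\pi,\pi]$.

Causal invertible ARMA processes with such innovations are regular with $d=0$.

The optimal $h$-step error is the MA($h-1$) process $e_t^{(h)}=\sum_{j<h}a_j\epsilon_{t-j}$, and we write $e_t^{(\infty)}=y_t-m$. The oracle interval is $\mathbb E(y_{n+h}\mid y_s,s\le n)$ plus the equal-tailed interval for $e^{(h)}_0$. Let $\rho_{n,h}$ be the larger of the two distances between its endpoints and those of SACP. Constants in this section may depend on the process, $\alpha$ and $K$, but not on $n$ or $h$.

### 4.1 Efficiency of SACP

**Theorem 4.1** (Oracle equivalence). *Let the process be regular of memory $d$. Run SACP with fixed $K$ and $p=\lceil\log n\rceil$, for $n\ge n_0$.*

*(a) If $H_n=o(n^{3/2-d})$, then $\max_{h\le H_n}\mathbb P\{\rho_{n,h}>\eta\}\to0$ for every $\eta>0$. Coverage conditional on $\{y_s\}_{s\le n}$ converges to $1-\alpha$ in the same sense.*

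*(b) For every $h\ge1$, the expected length is at most $C(1+hn^{d-3/2})$.*

*Proof.* Let $D(\omega)=n^{-1}\sum_{t=1}^ne^{\mathrm i\omega t}$, so that $|D|\le1$ and $\int|D|^2=2\pi/n$. Splitting the integral at $|\omega|=1/n$ gives
$$\|J_k\|^2=\int|D(\omega-2\pi k/n)|^2f(\omega)\,d\omega\le Cn^{2d-1}.$$
Also $\sigma^2\le\operatorname{Var}y_0$. The fourth moment bound in (T1) gives
$$\mathbb E\max_k|J_k|\le\Big(\sum_k\mathbb E|J_k|^4\Big)^{1/4}\le C\sqrt{M\sigma}. \tag{6}$$
Using Hölder's inequality for the second bound, we obtain
$$\mathbb E\hat\Delta\le C\big(n^{(2d-1)/4}+hn^{d-3/2}\big),\qquad\mathbb EW\le CL\big\{(\mathbb E\hat\Delta)^{1/12}+\mathbb E\hat\Delta\big\}. \tag{7}$$
When $L=p^2$ we have $h\le p$, so $\mathbb E\hat\Delta$ is polynomially small and $\mathbb EW\to0$.

*Part (b).* The mean square of the scores has expectation at most $4\operatorname{Var}y_0$. For $h\le p$, this follows by comparison with $\theta=(1,0,\dots,0)'$. Since $\hat\beta\ge\alpha/4$, the gap $Q_{1-\hat\beta}-Q_{\hat\beta}$ is at most $4\alpha^{-1/2}$ times the root mean square of the scores. Equation 7 completes the bound.

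*Part (a).* It suffices to consider an arbitrary sequence $h=h_n\le H_n$. Passing to subsequences, we may assume $h_n\to h_\infty\in\mathbb N\cup\{\infty\}$. The ergodic theorem gives $\hat\sigma^2\to\operatorname{Var}y_0>0$. By Equation 7, $W\to0$ and $\hat\beta\to\alpha/2$ in probability.

We claim that
$$\sup_t\mathbb E|z_t-e_t^{(h_\infty)}|\to0. \tag{8}$$
For $h>p$ this holds because $\bar y\to m$ in $L^2$. For $h\le p$, by Equation 5 it suffices to show that $\|\theta_*'\boldsymbol x_t-e_t^{(h)}\|\to0$.

For $\theta\in\Theta$, the variable $\theta'\boldsymbol x_t-e_t^{(h)}$ is linear in the shocks up to time $t-h$. Its squared norm is therefore $\theta'\Gamma\theta-\|e_t^{(h)}\|^2$, which $\theta_*$ minimizes. So we need only exhibit one suitable sequence of weights.

If $h_\infty=\infty$, take equal weights $1/p$. If $h$ is constant, use invertibility to approximate $\sum_{j\ge h}a_j\epsilon_{t-j}$ arbitrarily well by a finite sum $\sum_jb_j(y_{t-h-j}-m)$. Then add $(1-\sum b_j)/p$ to each of the $p$ weights. The result lies in $\Theta$ for large $p$, and the added term vanishes in $L^2$. This proves Equation 8.

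By Equation 8 and the ergodic theorem, the empirical law of the scores converges weakly, in probability, to the law of $e_0^{(h_\infty)}$. This law has a continuous, strictly increasing distribution function. Thus $Q_{\hat\beta}$ and $Q_{1-\hat\beta}$ converge to its $\alpha/2$ and $1-\alpha/2$ quantiles, as do the corresponding quantiles of $e_0^{(h_n)}$. Moreover,
$$\hat y_{n+h|n}-\mathbb E(y_{n+h}\mid y_s,s\le n)=e_{n+h}^{(h)}-z_{n+h}\to0$$
in probability. Hence $\rho_{n,h}\to0$ in probability.

Finally, the distribution functions of $e_0^{(h)}$ are uniformly equicontinuous, being convolutions with the law of $a_0\epsilon_0$. The statement on conditional coverage follows. □

*Remark.* SACP can also recalibrate a given forecaster. The $h$-step errors of any fixed finite linear forecasting rule applied to a member of $\mathscr L_\kappa$ are again in $\mathscr L_\kappa$. Applying SACP with $p=0$ to these errors gives an adjusted version of the multi-step split conformal method of Wang & Hyndman (2024), and Theorem 3.5 makes it valid for every $h$.

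If the errors are MA($h-1$) in the shocks, with variance $S^2>0$, they have size $(S,S\sqrt{h/n})$, and $M\le S\sqrt{h/n}$. For $h=o(n)$, Proposition 3.3 then gives $\hat\sigma/S\to1$ in probability, and Equation 6 gives $\hat\Delta=o_P(S)$. The adjustments to the level and to the relative width therefore vanish.

### 4.2 A matching lower bound

**Theorem 4.2** (Optimality). *Let the process be regular of memory $d$, and let its innovation density have finite Fisher information. Let $\mathscr C_n$ be any interval computed from $y_1,\dots,y_n$, possibly randomized, that is valid for $y_{n+h}$ throughout $\mathscr L_\kappa$. Under the given process, the following hold.*

*(a) If $h=h_n$ and $\liminf h_nn^{d-3/2}>0$, then $\limsup_n\mathbb P\{\mathscr C_n\subseteq[-B,B]\}<1$ for every $B$. In particular, the endpoints of $\mathscr C_n$ do not approach those of the oracle in probability.*

*(b) For all $n$ and $h$, the expected length of $\mathscr C_n$ is at least $c(1+hn^{d-3/2})$, where $c>0$ does not depend on the method.*

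*For location-equivariant methods, validity over the stationary members of $\mathscr L_\kappa$ suffices.*

*Proof.* We show that a valid method must allow for a linear trend that it cannot detect.

*Small trends are undetectable.* Let $P_b$ be the law of $(y_t+bt)_{t\in[n]}$. The sequence $\tau_t=\max\{0,n-|t-n|\}$ equals $t$ on $[n]$, and its Fourier transform satisfies $|\hat\tau(\omega)|\le\min\{n^2,\pi^2/\omega^2\}$. The transform $\hat a$ of the filter satisfies $|\hat a(\omega)|\ge c|\omega|^{-d}$. The real sequence $\zeta$ with transform $\hat\tau/\hat a$ therefore satisfies $a*\zeta=\tau$ and
$$|\zeta|_2^2\le C\int|\hat\tau|^2|\omega|^{2d}\,d\omega\le Cn^{3-2d},\qquad|\zeta|_\infty\le C\int|\hat\tau||\omega|^d\,d\omega\le Cn^{1-d}.$$
Adding $b\zeta_t$ to each shock turns $P_0$ into $P_b$. By (T3),
$$\mathrm{d_{TV}}(P_b,P_0)\le C|b|n^{3/2-d}, \tag{9}$$
and $P_b$ is contiguous to $P_0$ when $b$ is any fixed multiple of $n^{d-3/2}$.

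*Random trends must be covered.* Let $G_t$ be an independent centred stationary Gaussian process with constant spectral density on $[-\eta,\eta]$ and none elsewhere. Scale it so that $T=G_1-G_0$ has variance $\nu^2$. Then $y_t+G_t-G_0$ belongs to $\mathscr L_\kappa$. An equivariant method has the same coverage for this process as for the stationary process $y_t+G_t$.

For fixed $t$, we have $G_t-G_0-Tt\to0$ in $L^2$ as $\eta\to0$. Since $a_0\neq0$, the vector $(y_1,\dots,y_n,y_{n+h})$ has a Lebesgue density. Translation is continuous in $L^1$, so the laws of the perturbed vectors converge in total variation. Hence $\mathscr C_n$ is valid for the process $y_t+Tt$, with $T\sim N(0,\nu^2)$ independent of $y$, for every $\nu>0$.

*Part (a).* Suppose $P_0\{\mathscr C_n\subseteq[-B,B]\}\to1$ along a subsequence, and take $\nu=\gamma n^{d-3/2}$ with $\gamma$ fixed. Conditioning on $T/\nu$, contiguity and dominated convergence give the same limit under the random trend. Validity then requires
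$$1-\alpha\le\mathbb P\{|y_{n+h}+T(n+h)|\le B\}+o(1)\le\frac B{\gamma hn^{d-3/2}}+o(1).$$
This fails for large $\gamma$. The last assertion of (a) follows because the oracle endpoints converge in probability to constants as $h\to\infty$.

*Part (b).* Let $\ell$ be the expected length under $P_0$. Choose $B$ with $\mathbb P\{|y_0|>B\}\le(1-\alpha)/4$. Take $\nu=\gamma n^{d-3/2}$, with $\gamma$ so small that Equation 9 gives $\mathbb E\,\mathrm{d_{TV}}(P_T,P_0)\le(1-\alpha)/4$.

Under the random trend, $T(n+h)$ lies within $B$ of $\mathscr C_n$ with probability at least $3(1-\alpha)/4$. The probability is therefore at least $(1-\alpha)/2$ when $\mathscr C_n$ is computed from the sample without the trend. That sample is independent of $T$, so
$$\frac{1-\alpha}2\le\frac{\ell+2B}{\sqrt{2\pi}\,\nu h}.$$

Finite Fisher information also makes the innovation density bounded. The conditional density of $y_{n+h}$ given the sample is then bounded uniformly in $n$ and $h$, so validity at the given process implies $\ell\ge c$. The two bounds together prove (b). □

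### 4.3 The role of the assumptions

An elementary rare-event argument shows that neither the kurtosis bound nor linearity can simply be dropped.

**Proposition 4.3.** *Let $h/n\to\infty$, and suppose $\mathscr C_n$ is valid over either of the following classes:*

*(i) the union of $\mathscr L_\kappa$ over all $\kappa$;*

*(ii) all autoregressions $y_t=g(y_{t-1})+\epsilon_t$, with $y_0=0$, bounded measurable $g$ and i.i.d. standard normal $\epsilon_t$.*

*Then $\limsup\mathbb P\{\mathscr C_n\text{ is bounded}\}\le\alpha$ under standard Gaussian white noise.*

*Proof.* Let $\chi=(nh)^{-1/2}$, so that $n\chi\to0$ and $h\chi\to\infty$. In case (i), add to the white noise an independent random walk started at zero. Its steps are $N(0,B^2)$ with probability $\chi$, and zero otherwise. In case (ii), take $g(y)=B\,\mathbb 1\{y>x\}$, where $\mathbb P\{\epsilon_t>x\}=\chi$.

Call a nonzero step, or a shock exceeding $x$, a *trigger*. With probability at least $1-n\chi$, there is no trigger by time $n$, and the sample equals the white noise. If a trigger then occurs strictly between times $n$ and $n+h$, we have $|y_{n+h}|\to\infty$ almost surely as $B\to\infty$. These later triggers are independent of the past, so
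$$\alpha\ge\big(\mathbb P\{\mathscr C_n\text{ is bounded}\}-n\chi\big)\big(1-(1-\chi)^{h-1}\big).$$
Taking limits proves the claim. □

## 5 Discussion

For general nonlinear autoregressions, valid bounded intervals cannot reach beyond horizons of order $n$. For regular linear processes with bounded kurtosis and finite Fisher information, the critical horizon is $n^{3/2-d}$. Below it, protection against arbitrary linear dependence has no first-order cost. Above it, the necessary length grows linearly in $h$, although the oracle length stays bounded. SACP attains both regimes without knowing $d$, the filter or the innovation law.

The results have several limitations.

- **Constants.** The values of $K_0$ and $n_0$ from the proof are large and require a bound on the kurtosis. The exponent $1/12$ gives slow convergence. SACP establishes what is attainable, but we have not tuned it or tested it on data.
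- **Type of coverage.** The finite-sample guarantee is marginal and concerns one horizon at a time. Conditional coverage is obtained only asymptotically, for regular processes.
- **Nonstationarity.** Theorem 3.5 covers integrated series, but the optimality results concern stationary ones. Deterministic trends and seasonal patterns are outside the model.

## Appendix A Proof of Proposition 3.1

*Proof.* Let $f$ be the spectral density of the increments divided by $|1-e^{\mathrm i\omega}|^2$. For any contrast $v$, with $\hat v(\omega)=\sum_tv_te^{\mathrm i\omega t}$, summation by parts gives
$$\Big\|\sum_tv_ty_t\Big\|^2=\int_{-\pi}^\pi|\hat v|^2f.$$
In particular, $\|J_k\|^2=\int|D(\omega-2\pi k/n)|^2f(\omega)\,d\omega$, where
$$D(\omega)=\frac1n\sum_{t=1}^ne^{\mathrm i\omega t},\qquad|D(\omega)|=\frac{|\sin(n\omega/2)|}{n|\sin(\omega/2)|}.$$

Partition the circle into arcs $\mathscr A_k$ of length $2\pi/n$ centred at $2\pi k/n$, for $0\le k<n$. On $\mathscr A_k$ we have $|D(\omega-2\pi k/n)|\ge2/\pi$. On $\mathscr A_0$ we have $|D(\omega-2\pi/n)|\ge2n|\omega|/(3\pi^2)$. Consequently,
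$$\int_{\mathscr A_k}f\le C\|J_k\|^2\quad(k\ge1),\qquad\int_{\mathscr A_0}n^2\omega^2f\le C\|J_1\|^2. \tag{10}$$

*Part (a).* Shift the support of $v$ into $\{0,\dots,2n-1\}$, which leaves $|\hat v|$ unchanged. Since $\sum v_t=0$, we have $|\hat v(\omega)|\le|v|_1\min\{1,2n|\omega|\}$. Summing Equation 10 over the arcs gives the first bound.

For the second, the arc $\mathscr A_0$ contributes at most $CM^2|v|_1^2\le CnM^2|v|_2^2$. The other arcs contribute at most $CM^2\sum_k\sup_{\mathscr A_k}|\hat v|^2$. As in the large sieve argument of Gallagher (1967), the supremum over an arc is at most the average plus the total variation. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_k\sup_{\mathscr A_k}|\hat v|^2\le\frac n{2\pi}\int|\hat v|^2+2\int|\hat v||\hat v'|\le Cn|v|_2^2.$$

*Part (b).* The contrast defining $\mu_t-\mu_{n+h}$ satisfies
$$|\hat v(\omega)|\le|D(\omega)|\min\{2,(n+h)|\omega|\}.$$
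By Equation 10, the arc $\mathscr A_0$ contributes at most $C(1+h/n)^2\|J_1\|^2\le C\Delta^2$. For $k\ge1$, we have $|D|\le1/\min\{k,n-k\}$ on $\mathscr A_k$. These arcs therefore contribute at most $CM^2\sum_{k\ge1}k^{-2}\le C\Delta^2$. □
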